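# Stability Approach to Rank Selection for General Matrix Data: A Sharp Threshold under Two Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Many rank selection problems, including reduced-rank regression and matrix completion, ask for the rank of the common mean $M$ of independent random matrices. We give a single stability-based procedure that recovers this rank once the smallest nonzero singular value of $M$ exceeds $(1+\varepsilon)\vartheta$. Here $\vartheta^2=\|\mathbb E(\Delta\otimes\Delta)\|$ and $\Delta$ is the error of the sample mean. The procedure knows neither $\vartheta$ nor the noise covariance, and the entries may be dependent and need only two moments. We assume that the variances obey a high-dimensional envelope, that each observation has low rank or weakly correlated entries, and that the rank is at most the fifth root of the smaller dimension. The envelope and the signal must also lie within polylogarithmic factors of a known unit. The threshold is sharp: for Gaussian noise with any separable covariance, no estimator is uniformly consistent at $(1-\varepsilon)\vartheta$, even if the covariance is known. For symmetric noise, we also bound the probability of overestimating the rank in finite samples, with no moment assumption.

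## 1 Introduction

The reduced-rank regression model $y=C^Tx+e$ assumes that the coefficient matrix $C$ has a small rank $r^*$ (Anderson, 1951). The rank is usually estimated by thresholding the singular values of the least squares fit (Bunea et al., 2011; Chen et al., 2013). The right threshold depends on the noise, and adaptive choices such as that of Bing and Wegkamp (2019) assume independent errors with a common variance.

Stability approaches instead choose a tuning parameter at which the fitted model is reproduced across subsamples (Meinshausen and Bühlmann, 2010; Liu et al., 2010). Wen, Wang and Jiang (2022) brought this idea to rank selection. Their method, StARS-RRR, measures instability by the sample variance of the estimated rank. They prove consistency for white Gaussian errors, a signal above twice the noise norm, and a grid that starts above an unknown quantile of the noise. They propose stability as a framework for any matrix estimation problem, and they leave matrix completion, heterogeneous data and subspace stability open. Taeb et al. (2020) use subspace stability to control the expected amount of false discovery.

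This proposal raises a basic question. Can one stability rule find the rank across different models, without a description of the noise, as soon as any method can?

Sharp thresholds are known for particular models. For white noise, the threshold is the BBP transition (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). Ding et al. (2020) reach it under two moments, for a rank-one signal and independent entries of equal variance. Bordenave et al. (2020) and Stephan and Zhu (2024) reach a Kesten–Stigum threshold in sparse matrix completion, under incoherence and an additional amplitude condition. Following Chen et al. (2021), Bao et al. (2025, 2026) use asymmetric matrices, formed from two replicates or a random split, to handle unknown variance profiles and, in the former work, finitely many noise spikes. Bandeira et al. (2024) allow dependent entries. Their outlier transitions concern Gaussian noise or sums of small terms, with isotropic or block structure.

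In this article, we answer the question for independent matrix observations with a common mean. We keep the instability measure of Wen et al. and replace singular value thresholding, which fails under correlated noise, by a Newton–Schulz iteration that uses new subsamples at every step. We call the method StARS-NS. Under the envelope, rank and scale conditions of Section 3, it recovers the rank above a threshold $\vartheta$ determined by second moments alone. This threshold is minimax optimal for every separable Gaussian noise. To our knowledge, no earlier result attains it with dependent entries and only two moments. In regression, it gives the condition $n\,d_{r^*}^2(\Sigma_xC)>\|\Sigma_x\|_F\|\Sigma_e\|_F$, where the covariances $\Sigma_x$ and $\Sigma_e$ are unknown and the errors may be heteroscedastic and heavy-tailed.

Several ingredients have precedents. Products over distinct observations appear in Kong and Valiant (2017) and parallel the self-avoiding walks of Massoulié (2014). Our bound on crossing terms follows the idea of Tropp (2018) and Bandeira et al. (2023). The deterministic iterations are classical (Pan and Schreiber, 1991; Niklasson, 2002), and Gross (2011) uses new samples at each step of an iteration. The new observation is that a short product need only make the noise small in a normalized Frobenius norm. Squaring through new subsamples then removes the noise at a doubly exponential rate. As a result, the proof needs no tail bound on the operator norm of the noise.

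## 2 Methodology and Algorithm

### 2.1 The model and its noise level

Let $Z_1,\dots,Z_n$ be independent $p\times q$ random matrices with common mean $M$ of rank $r^*$. They need not be identically distributed. Transposing if necessary, we take $3\le p\le q$. In regression, for example, $Z_i=x_iy_i^T$ has mean $\Sigma_xC$.

We write $d_j(\cdot)$ for the $j$th largest singular value, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. With $\Delta=n^{-1}\sum_iZ_i-M$, define
$$
\vartheta^2=\sup\left\{\mathbb E\operatorname{tr}(P\Delta Q\Delta^T):\ P,Q\succeq0,\ \|P\|_F=\|Q\|_F=1\right\}. \tag{1}
$$
By the Cauchy–Schwarz inequality, dropping the constraint $P,Q\succeq0$ does not change the supremum, so $\vartheta^2=\|\mathbb E(\Delta\otimes\Delta)\|$.

If the entries of $\Delta$ are uncorrelated with variances $S_{jk}$, then $\vartheta^2=\|S\|$. For a common variance $s^2$, this gives the BBP threshold $\vartheta=s(pq)^{1/4}$. If $\Delta$ has separable covariance $S_1\otimes S_2$, then $\vartheta^2=\|S_1\|_F\|S_2\|_F$.

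### 2.2 Stability of singular value thresholding

Correlated noise can have stable singular values. Consider regression with $C=0$ and $p=q$, a design of rank $p$ on every subsample, and errors distributed as $N(0,I+24ww^T)$ with $|w|=1$. On each subsample, the least squares fit has the singular values of $\mathcal N(I+4ww^T)$, where $\mathcal N$ is a standard Gaussian $p\times p$ matrix. Except with exponentially small probability,
$$
d_2\le\|\mathcal N\|<3\sqrt p,\qquad d_1\ge5|\mathcal Nw|>4\sqrt p .
$$
With polynomially many subsamples, every threshold in $[3\sqrt p,4\sqrt p]$ therefore has zero instability. If the grid contains such a threshold, StARS-RRR returns a positive rank although $r^*=0$. A general stability approach thus needs a different base estimator.

### 2.3 StARS-NS

Set
$$
m=\lceil(\log p)^{1/3}\rceil,\qquad k=2m-2,\qquad K=m^3+12m^2,\qquad N=m^2,
$$
and suppose $n\ge K$. Form $K$ disjoint subsamples of size $b=\lfloor n/K\rfloor$, with means $\bar Z_1,\dots,\bar Z_K$. Let $W$ be the average of
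$$
\bar Z_{a_1}\bar Z_{a_2}^T\bar Z_{a_3}\bar Z_{a_4}^T\cdots\bar Z_{a_{k-1}}\bar Z_{a_k}^T \tag{2}
$$
over all ordered $k$-tuples of distinct indices in $\{1,\dots,m^3\}$. Arrange the other $12m^2$ subsamples in disjoint pairs $(a,a')$, and call the products $\bar Z_a\bar Z_{a'}^T$ of these pairs $G_1,\dots,G_{6m^2}$. With $H=MM^T$, the matrix $W$ is unbiased for $H^{m-1}$ and each $G_j$ is unbiased for $H$.

The grid of tuning parameters is
$$
\Lambda=\{\lambda_t=2^{m-t/(2m)}:\ t=0,\dots,4m^2\}.
$$

**Algorithm 1 (StARS-NS).** Carry out steps 1–4 for each $\lambda=\lambda_t\in\Lambda$.

1. Start from $A=2^{-2m^2}W$. For $j=1,\dots,t$, replace $A$ by $2A-AG_jA$.
2. For $j=4m^2+1,\dots,4m^2+m$, replace $A$ by $AG_jA$. Put $A_\lambda=A$ if $\|A\|_F\le p^{1/4}$, and $A_\lambda=0$ otherwise.
3. Let $\mathcal V_j$ be the span of the first $j$ left singular vectors of $A_\lambda$, with ties broken by a fixed rule. For $l=1,\dots,N$, put
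$$
\hat r_\lambda(l)=\max\{j\ge0:\ x^TA_\lambda G_{5m^2+l}\,x\ge1/2\text{ for all unit }x\in\mathcal V_j\}.
$$
4. Let $\hat D(\lambda)$ be the sample variance of $\hat r_\lambda(1),\dots,\hat r_\lambda(N)$. Call $\lambda$ stable if $\hat D(\lambda)<1/N$, that is, if all $N$ values agree.

The output $\hat r$ is the largest rank found at a stable $\lambda$, or $0$ if there is none.

To see why $\lambda$ acts as a threshold, suppose there is no noise. A singular value $\theta\le 2^m$ of $M$ then gives $AH$, at the end of the iteration, the eigenvalue
$$
\left[1-\{1-(\theta/2^m)^{2m}\}^{2^t}\right]^{2^m}.
$$
This is close to one for $\theta$ above $\lambda$ and close to zero for $\theta$ below $\lambda$. Step 3 checks whether the proposed directions are reproduced on other subsamples.

The algorithm uses $p^{o(1)}$ matrix multiplications and singular value decompositions.

## 3 Rank Estimation Consistency

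Limits are taken as $p\to\infty$, with no restriction on $q/p$. Fix a constant $c_0>0$, which the algorithm does not use, and write $\nu=(\log p)^{c_0}$.

**Assumption 1.** There are positive definite matrices $\Gamma_1,\Gamma_2$ with $\|\Gamma_1\|_F=\|\Gamma_2\|_F=1$ such that, for all $i$, $u$ and $v$,
$$
\operatorname{var}(u^TZ_iv)\le n\nu\,(u^T\Gamma_1u)(v^T\Gamma_2v).
$$
We write $\gamma=\|\Gamma_1\|\vee\|\Gamma_2\|$.

**Assumption 2.** For some $\ell\ge r^*\vee1$ with $\ell\gamma\le p^{-3/10}$, one of the following holds:

(a) every $Z_i$ has rank at most $\ell$ almost surely;

(b) $\operatorname{var}\langle Q,Z_i\rangle\le n\nu\ell\,\|\Gamma_1^{1/2}Q\Gamma_2^{1/2}\|_F^2$ for all $i$ and all matrices $Q$.

**Assumption 3.** $d_1(M)\le\nu$ and $n\ge(\log p)^2$.

The envelopes $\Gamma_1,\Gamma_2$ are unknown, and the true covariance need not be separable. The simplest choice is $\Gamma_1=I/\sqrt p$ and $\Gamma_2=I/\sqrt q$. For identically distributed observations, Assumption 1 then says that $\operatorname{var}(u^T\Delta v)\le\nu/\sqrt{pq}$ for unit vectors, and Assumption 2 allows $\ell\le p^{1/5}$. The observations in Section 4 all have rank one, so alternative (a) is automatic there. The bounds involving $\nu$ fix the unit of measurement up to a polylogarithmic factor.

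We first show that, with high probability, no rank above $r^*$ is stable anywhere on the grid.

**Theorem 3.1.** *For all $p$, $q$ and $n\ge K$,*
$$
\mathbb P(\hat r>r^*)\le(4m^2+1)\,\pi^N
$$
*in each of the following cases.*

*(a) With $\pi=1/2$, if every $Z_iv$ is symmetric about zero whenever $Mv=0$, or if every $Z_i^Tu$ is symmetric about zero whenever $M^Tu=0$. No moments are needed, and $M$ may be any matrix of rank $r^*$ with this property.*

*(b) With $\pi=4(n\nu/b)^2(r^*+1)\gamma^2\sqrt p$, if Assumption 1 holds. If Assumption 2 also holds, then $\pi\le p^{-1/10+o(1)}$.*

In particular, the grid may extend below the noise level. Part (a) covers regression with errors that are symmetric given the predictors. Its proof is a sign argument of the kind used by Kuchibhotla et al. (2024).

Second, we show that every gap in the spectrum of $M$ above $\vartheta$ produces a stable rank. This is the main step.

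**Theorem 3.2.** *Suppose Assumptions 1–3 hold, and fix $\rho>1$. Let $\lambda\in\Lambda$ satisfy $\lambda\ge\rho(\vartheta\vee\nu^{-1})$, and suppose that $M$ has no singular value in $(\lambda/\rho,\rho\lambda)$. Let $r$ be the number of singular values of $M$ above $\lambda$. Then*
$$
\mathbb P\{\hat r_\lambda(1)=\dots=\hat r_\lambda(N)=r\}\to1 .
$$

Together, these two results give consistency.

**Theorem 3.3.** *Suppose Assumptions 1–3 hold, and fix $\varepsilon>0$. If $r^*=0$, or if*
$$
d_{r^*}(M)\ge(1+\varepsilon)(\vartheta\vee\nu^{-1}), \tag{3}
$$
*then $\mathbb P(\hat r=r^*)\to1$. More generally, if $d_r(M)\ge(1+\varepsilon)\{\vartheta\vee\nu^{-1}\vee d_{r+1}(M)\}$, then $\mathbb P(r\le\hat r\le r^*)\to1$. The convergence is uniform for given $c_0$ and $\varepsilon$.*

The noise enters (3) through $\vartheta$, which is computed from the true covariance. The envelope may overstate the variances by any fixed power of $\log p$ without affecting the threshold.

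Stronger signals are handled by rescaling. Suppose that $d_1(M)\le\nu$ is replaced by $d_1(M)\le\{\nu d_{r^*}(M)\}\wedge p^{c_0}$. Run Algorithm 1 on $2^{-j}Z_i$ for $0\le j\le(\log p)^2$ and keep the largest output. Theorem 3.1(b) applies to every run. Under (3), Theorem 3.3 applies, with a larger $c_0$, to the first run with $2^{-j}d_{r^*}(M)\le2$. The combined estimate is therefore consistent.

Finally, the constant in (3) cannot be improved, whatever the separable covariance.

**Theorem 3.4.** *Let $\Sigma_1,\Sigma_2$ be any known positive definite matrices. Put $\tau^2=\|\Sigma_1\|_F\|\Sigma_2\|_F/n$ and fix $\varepsilon\in(0,1)$. Consider either of the following models.*

*(a) $Z_i=M+\Sigma_1^{1/2}\mathcal N_i\Sigma_2^{1/2}$, with independent standard Gaussian matrices $\mathcal N_i$. Here $\vartheta=\tau$.*

*(b) The data are $n$ independent centered Gaussian pairs $(x_i,y_i)$ with covariances $\Sigma_1$ and $\Sigma_2$ and cross-covariance $M$, and $n/\sqrt{pq}\to\infty$.*

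*Then no estimator $\tilde r$ satisfies both $\mathbb P_0(\tilde r=0)\to1$ and $\inf_M\mathbb P_M(\tilde r=1)\to1$. The infimum is over the rank-one matrices in the model with $d_1(M)=(1-\varepsilon)\tau$.*

## 4 Applications

Each application below specifies a noise level $\tau$. Algorithm 1 is run on $Z_i/\tau_0$, where $\tau_0$ is any deterministic number in $[\tau/\nu,\nu\tau]$. We assume that $n\ge(\log p)^2$, and that either $r^*=0$ or
$$
(1+\varepsilon)\tau\le d_{r^*}(M)\le d_1(M)\le\nu\tau. \tag{4}
$$

### 4.1 Reduced-rank regression

Let $(x_i,y_i)$ be independent copies of $(x,y)$, where
$$
y=C^Tx+e,\qquad\mathbb E(e\mid x)=0,\qquad\mathbb E(ee^T\mid x)\preceq\Sigma_e,\qquad\mathbb Exx^T=\Sigma_x,
$$
and $\Sigma_x,\Sigma_e$ are positive definite. Take $Z_i=x_iy_i^T$, so that $M=\Sigma_xC$ has the rank of $C$. As before, we transpose if necessary, and $p$ denotes the smaller dimension.

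**Corollary 4.1.** *Suppose that $\mathbb E(u^Tx)^4\le\kappa(u^T\Sigma_xu)^2$ for all $u$ and a constant $\kappa$, and that*
$$
(r^*\vee1)\max\left\{\frac{\|\Sigma_x\|}{\|\Sigma_x\|_F},\ \frac{\|\Sigma_e\|+\|C^T\Sigma_xC\|}{\|\Sigma_e\|_F}\right\}\le p^{-1/3}.
$$
*Under (4) with $\tau^2=\|\Sigma_x\|_F\|\Sigma_e\|_F/n$, we have $\mathbb P(\hat r=r^*)\to1$.*

This allows the correlated errors of Section 2.2. By Theorem 3.4(b), the threshold is sharp when $n/\sqrt{pq}\to\infty$.

For $\Sigma_x=I$ and $\Sigma_e=s^2I$, the corollary requires $\sqrt n\,d_{r^*}(C)$ to exceed $s(pq)^{1/4}$. For a design of full column rank, Wen et al. require the corresponding subsample signal to exceed $2s(\sqrt p+\sqrt q)$. That bound is at least four times as large, and the ratio diverges with $q/p$.

### 4.2 Matrix completion and contingency tables

**Corollary 4.2.** *Suppose $r^*\le p^{1/5}$. Under (4), $\mathbb P(\hat r=r^*)\to1$ in each of the following models with independent observations.*

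*(a) A position $(j,k)$ is drawn uniformly, and a value $Y$ is observed with conditional mean $M_{jk}$ and conditional second moment $S_{jk}$. The largest $S_{jk}$ is at most $\nu$ times their average. Here $Z=pq\,Ye_je_k^T$ and $\tau^2=pq\|S\|/n$.*

*(b) A position $(j,k)$ is drawn from a probability table $M$ with entries at most $\nu/(pq)$. Here $Z=e_je_k^T$ and $\tau^2=d_1(M)/n$.*

Both are thresholds of Kesten–Stigum type. They allow $n$ of order $\sqrt{pq}$, which for a square matrix is a bounded average number of observations per row.

## 5 Discussion

We have shown that, with a suitable base estimator, stability of the estimated rank is a valid selection principle across a broad class of matrix problems. The signal it needs is determined by second moments and is minimax optimal for separable Gaussian noise.

Several limitations remain. First, the parameters of Algorithm 1 are chosen for a short asymptotic proof, and we make no claim about its performance in moderate dimensions. Second, the signal must have a polylogarithmic condition number, and a rough unit must be supplied. Third, we need many independent observations and estimate only the rank. Several works cited in Section 1 need only one or two matrices and also estimate singular vectors, and Bao et al. (2025) allow larger noise spikes than Assumption 2 does. Fourth, optimality is meant in the worst case over signal directions. Sparse signals or special noise distributions may be detectable below $\vartheta$. Finally, the alternatives (a) and (b) in Assumption 2 are used only in Lemma 2, and we do not know whether they can be dropped.

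## A Technical Proofs

Write $M=U\Theta V^T$ for the compact singular value decomposition, $\theta_j=d_j(M)$, and $L=U\Theta$, so that $H=LL^T$. If $r^*=0$, terms containing these matrices are absent. Put
$$
\Delta_a=\bar Z_a-M,\qquad\sigma^2=n\nu/b\in[1,2K\nu],\qquad\omega=\ell\gamma,
$$
$$
\Omega=(\Gamma_1+M\Gamma_2M^T+p^{-1/2}I)^{1/2}.
$$
We write $x\lesssim y$ if $x\le e^{cm^2}y$ for large $p$, where $c$ depends only on $c_0$ and $\rho$. Note that $e^{cm^2}=p^{o(1)}$ and $(\log p)^{O(m)}\lesssim1$.

Under Assumptions 1–3, we have $p^{-1/2}\le\gamma\le\omega\le p^{-3/10}$. For large $p$, it follows that
$$
\|\Omega^2\|_F\le3,\qquad\|\Omega\Gamma_1^{1/2}\|_F^2\le3,\qquad\|\Omega^2\|\lesssim\gamma,\qquad\|\Omega^{-1}\|\le p^{1/4}, \tag{A.1}
$$
$$
\|\Gamma_1^{1/2}U\|_F^2\le\omega,\qquad\|\Gamma_2^{1/2}V\|_F^2\le\omega,\qquad\|\Omega U\|_F^2\lesssim\omega. \tag{A.2}
$$

A *word* is a product of matrices $\Delta_a$ with distinct indices, in which transposed and untransposed factors alternate. The left side of $\Delta_a$ has envelope $\Gamma_1$ and its right side has envelope $\Gamma_2$. Next to a word, $\Gamma$ denotes the envelope of the adjacent side. Finally, $\|Y\|_{L^2}=(\mathbb E\|Y\|_F^2)^{1/2}$.

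### A.1 Lemmas

**Lemma 1.** *Suppose Assumption 1 holds, and let $P,Q$ be deterministic. If $Y$ is a word of length $j\ge1$, then*
$$
\|PYQ\|_{L^2}\le\sigma^j\|P\Gamma^{1/2}\|_F\|\Gamma^{1/2}Q\|_F. \tag{A.3}
$$
*If $\Xi=\bar Z_a\bar Z_{a'}^T-H$ with $a\ne a'$, then*
$$
\|P\Xi Q\|_{L^2}\le\sigma^2\|P\Omega\|_F\|\Omega Q\|_F. \tag{A.4}
$$

*Proof.* By independence, $\operatorname{var}(u^T\Delta_av)\le\sigma^2(u^T\Gamma_1u)(v^T\Gamma_2v)$. Summing over the rows of $P$ and the columns of $Q$ gives (A.3) for $j=1$. For longer words, condition on all factors but the first and use induction. Each junction contributes the factor $\|\Gamma\|_F=1$.

Next, $\Xi=M\Delta_{a'}^T+\Delta_aM^T+\Delta_a\Delta_{a'}^T$ is a sum of three uncorrelated centered terms. Put $\Gamma'=M\Gamma_2M^T$. By (A.3),
$$
\mathbb E(u^T\Xi v)^2\le\sigma^2(u^T\Gamma'u)(v^T\Gamma_1v)+\sigma^2(u^T\Gamma_1u)(v^T\Gamma'v)+\sigma^4(u^T\Gamma_1u)(v^T\Gamma_1v).
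$$
This is at most $\sigma^4|\Omega u|^2|\Omega v|^2$, and summing gives (A.4). ∎

**Lemma 2.** *Suppose Assumptions 1–2 hold. Put $\tilde\Delta_a=\Gamma_1^{-1/2}\Delta_a\Gamma_2^{-1/2}$, and let $\alpha\ne\beta$. Let $Y_1,Y_3\in\{\tilde\Delta_\alpha,\tilde\Delta_\alpha^T\}$ and $Y_2,Y_4\in\{\tilde\Delta_\beta,\tilde\Delta_\beta^T\}$. For deterministic $Q_1,\dots,Q_4$ of compatible sizes,*
$$
|\mathbb E\operatorname{tr}(Y_1Q_1Y_2Q_2Y_3Q_3Y_4Q_4)|\le2\ell\sigma^4\prod_{i=1}^4\|Q_i\|_F .
$$

*Proof.* In this proof, primes denote independent copies. We first claim that
$$
\mathbb E\langle\tilde\Delta_a,P\tilde\Delta_a'Q\rangle^2\le2\ell\sigma^4\|P\|_F^2\|Q\|_F^2. \tag{A.5}
$$
Put $E_i=\Gamma_1^{-1/2}(Z_i-M)\Gamma_2^{-1/2}$. By orthogonality, the left side equals $b^{-4}\sum_{i,j}\mathbb E\langle E_i,PE_j'Q\rangle^2$, where $i$ and $j$ range over subsample $a$. Condition on $D=PE_j'Q$. Under Assumption 2(a), $D$ has rank at most $2\ell$, so its singular value decomposition and Assumption 1 give
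$$
\mathbb E\langle E_i,D\rangle^2\le n\nu\Big\{\sum_sd_s(D)\Big\}^2\le2\ell n\nu\|D\|_F^2 .
$$
Under Assumption 2(b), the final bound is immediate. Since $\mathbb E\|D\|_F^2\le n\nu\|P\|_F^2\|Q\|_F^2$, (A.5) follows. It holds for transposes as well.

Split the singular values of $Q_i$ evenly to write $Q_i=R_iS_i$ with $\|R_iR_i^T\|_F=\|S_i^TS_i\|_F=\|Q_i\|_F$. Put $T_i=S_{i-1}Y_iR_i$, where $S_0=S_4$. By independence, the expected trace equals
$$
\sum_{g,h,i,j}\mathbb E\{(T_1)_{gh}(T_3)_{ij}\}\ \mathbb E\{(T_2)_{hi}(T_4)_{jg}\}.
$$
Its absolute value is at most $\|\mathbb E(T_1\otimes T_3)\|_F\|\mathbb E(T_2\otimes T_4)\|_F$. We have
$$
\|\mathbb E(T_1\otimes T_3)\|_F^2=\mathbb E\{\langle T_1,T_1'\rangle\langle T_3,T_3'\rangle\},\qquad\langle T_i,T_i'\rangle=\langle Y_i,\ S_{i-1}^TS_{i-1}Y_i'R_iR_i^T\rangle .
$$
By Cauchy–Schwarz and (A.5), this squared norm is at most $2\ell\sigma^4\prod_i\|Q_i\|_F$. The same holds for $T_2\otimes T_4$. ∎

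**Lemma 3.** *Under Assumptions 1–3,*
$$
\|\Omega WL\|_{L^2}+\|L^TW\Omega\|_{L^2}\lesssim\sqrt\omega,\qquad\|L^TWL-\Theta^{2m}\|_{L^2}\lesssim\omega,
$$
$$
\|\Omega W\Omega\|_{L^2}\le3\{(1+o(1))\vartheta\}^k+e^{cm^2}\sqrt\omega .
$$

*Proof.* **Terms containing the signal.** Substitute $\bar Z_a=U\Theta V^T+\Delta_a$ in (2) and expand into $2^k$ terms. Multiply on the left by $\Omega$ or $L^T$, and on the right by $\Omega$ or $L$. Apart from the pure noise term between two copies of $\Omega$, each term factors into copies of $\Theta$ and independent pieces of the forms
$$
\Omega YU_1,\qquad U_1^TYU_2,\qquad U_1^TY\Omega .
$$
Here $U_1,U_2\in\{U,V\}$ and $Y$ is a possibly empty word.

By (A.1)–(A.3), a piece of the first or third form has $L^2$ norm $\lesssim\sqrt\omega$. A piece of the second form is the identity if $Y$ is empty, and has $L^2$ norm $\lesssim\omega$ otherwise. The constants multiply to $(\log p)^{O(m)}$. The noise-free term of $L^TWL$ is $\Theta^{2m}$. The triangle inequality now gives the first two assertions. It also gives $\|\Omega(W-W^\circ)\Omega\|_{L^2}\lesssim\omega$, where $W^\circ$ is the average of the words
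$$
Y_{\mathbf a}=\Delta_{a_1}\Delta_{a_2}^T\cdots\Delta_{a_k}^T .
$$

It remains to bound $\|\Omega W^\circ\Omega\|_{L^2}^2$. This is the average, over pairs of tuples, of
$$
I(\mathbf a,\mathbf a')=\mathbb E\langle\Omega Y_{\mathbf a}\Omega,\Omega Y_{\mathbf a'}\Omega\rangle .
$$
The expectation vanishes unless $\mathbf a'$ is a rearrangement of $\mathbf a$.

**Equal tuples.** Put $\Phi_a(Q)=\mathbb E\Delta_aQ\Delta_a^T$, with adjoint $\Phi_a^*(P)=\mathbb E\Delta_a^TP\Delta_a$. Then
$$
I(\mathbf a,\mathbf a)=\langle\Omega^2,\ \Phi_{a_1}\Phi_{a_2}^*\cdots\Phi_{a_k}^*(\Omega^2)\rangle .
$$
These maps preserve positive semidefiniteness, so the right side is nonnegative even for tuples with repeated indices. Adding those tuples gives
$$
\sum_{\mathbf a}I(\mathbf a,\mathbf a)\le\langle\Omega^2,(\Psi\Psi^*)^{k/2}(\Omega^2)\rangle,\qquad\Psi=\sum_{a\le m^3}\Phi_a .
$$
For $Q\succeq0$, we have $0\preceq\Psi(Q)\preceq(n/b)^2\,\mathbb E\Delta Q\Delta^T$. Hence (1) gives $\|\Psi(Q)\|_F\le(n\vartheta/b)^2\|Q\|_F$, and likewise for $\Psi^*$. There are at least $(m^3-k)^k$ tuples, so equal tuples contribute at most
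$$
9\left\{\frac{n\vartheta}{b(m^3-k)}\right\}^{2k}=9\{(1+o(1))\vartheta\}^{2k}
$$
to the average. Here we used $n/K\to\infty$ and $K/m^3\to1$.

**Unequal tuples.** Let $\alpha$ and $\beta$ be the entries of $\mathbf a$ and $\mathbf a'$ at the first position where they differ, and let $Y_0$ be the common initial word. Its indices occur nowhere else in either tuple, so we may replace $Y_0^T\Omega^2Y_0$ by its expectation $P_0$. By (A.1), and by (A.3) with $Q$ a vector, $\|P_0\|\lesssim\gamma$.

The index $\beta$ occurs later in $\mathbf a$, and $\alpha$ occurs later in $\mathbf a'$. Suppressing transposes on the factors $\tilde\Delta$, write
$$
Y_{\mathbf a}\Omega=Y_0\Gamma^{1/2}\tilde\Delta_\alpha Q\tilde\Delta_\beta D,\qquad Y_{\mathbf a'}\Omega=Y_0\Gamma^{1/2}\tilde\Delta_\beta Q'\tilde\Delta_\alpha D' .
$$
Here $Q,Q'$ have the form $\Gamma^{1/2}Y\Gamma^{1/2}$ and $D,D'$ have the form $\Gamma^{1/2}Y\Omega$, with possibly empty words $Y$ that involve neither $\alpha$ nor $\beta$. Condition on these four matrices and apply Lemma 2 with
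$$
Q_1=Q,\qquad Q_2=DD'^T,\qquad Q_3=Q'^T,\qquad Q_4=\Gamma^{1/2}P_0\Gamma^{1/2}.
$$
Since $0\preceq Q_4\preceq\|P_0\|\Gamma$, we have $\|Q_4\|_F\lesssim\gamma$. Therefore
$$
|I(\mathbf a,\mathbf a')|\lesssim\ell\gamma\ \mathbb E\big(\|Q\|_F\|D\|_F\cdot\|Q'\|_F\|D'\|_F\big).
$$
The matrices $Q$ and $D$ are independent, as are $Q'$ and $D'$. Each has $L^2$ norm $\lesssim1$ by (A.1) and (A.3). Cauchy–Schwarz now gives $|I(\mathbf a,\mathbf a')|\lesssim\omega$, which completes the proof. ∎

### A.2 Proof of Theorem 3.1

We may assume $r^*<p$. Fix $\lambda$ and condition on $A=A_\lambda$. The $N$ values $\hat r_\lambda(l)$ are then independent. It suffices to show that each exceeds $r^*$ with probability at most $\pi$, since a union bound over $\Lambda$ then gives the theorem.

Let $G=\bar Z_a\bar Z_{a'}^T$ be the matrix used for $\hat r_\lambda(l)$, and condition also on $\bar Z_{a'}$. Since $M$ has rank $r^*$, there is a unit vector $x\in\mathcal V_{r^*+1}$ such that $v=\bar Z_{a'}^Tx$ satisfies $Mv=0$. With $u=A^Tx$, the event $\hat r_\lambda(l)>r^*$ implies $u^T\bar Z_av\ge1/2$.

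Under the first condition in (a), this variable is symmetric, so the probability is at most $1/2$. Under the second, choose instead a unit $x\in\mathcal V_{r^*+1}$ with $M^Tx=0$, condition on $\bar Z_a$, and argue in the same way.

For (b), Chebyshev's inequality and $|u|\le p^{1/4}$ bound the conditional probability by $4\sigma^2\gamma\sqrt p\,|\Gamma_2^{1/2}v|^2$. Let $\Pi_0$ and $\Pi$ be the orthogonal projections onto $\ker M$ and $\mathcal V_{r^*+1}$. Then $v=\Pi_0v=\Pi_0\Delta_{a'}^Tx$, so (A.3) gives
$$
\mathbb E|\Gamma_2^{1/2}v|^2\le\mathbb E\|\Pi\Delta_{a'}\Pi_0\Gamma_2^{1/2}\|_F^2\le\sigma^2(r^*+1)\gamma .
$$
This proves the bound. Under Assumption 2, $(r^*+1)\gamma^2\le2p^{-3/5}$, which gives the last claim. ∎

### A.3 Proof of Theorem 3.2

Let $\lambda=\lambda_t$, and number the iterates in steps 1 and 2 of the algorithm consecutively as $A_0,\dots,A_{t+m}$. There are at most $5m^2$ updates. Put
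$$
f_j=\|\Omega A_j\Omega\|_F,\qquad g_j=\|\Omega A_jL\|_F\vee\|L^TA_j\Omega\|_F,\qquad B_j=L^TA_jL .
$$

**Step 1: the noiseless iteration.** Define diagonal matrices $B_j^\circ$ by starting from $2^{-2m^2}\Theta^{2m}$, applying $x\mapsto2x-x^2$ for $t$ updates, and then applying $x\mapsto x^2$. Their entries lie in $[0,1]$, because $\theta_1\le\nu\le2^m$ for large $p$. Put $e_j=\|B_j-B_j^\circ\|_F$.

The first $t$ updates send $x$ to $1-(1-x)^{2^t}$, and $2^t2^{-2m^2}=\lambda^{-2m}$. So the first $r$ diagonal entries of $B_t^\circ$ are at least $1-\exp(-\rho^{2m})$, and the others are at most $\rho^{-2m}$. Let $J=\operatorname{diag}(I_r,0)$. Since $\rho^{2m}$ and $2^m$ grow faster than any power of $\log p$,
$$
\|B_j^\circ-J\|_F\le1/p\qquad\text{for }t+m-2\le j\le t+m. \tag{A.6}
$$

**Step 2: an event of high probability.** By Lemma 3 and Markov's inequality, with probability $1-O\{(\log p)^{-2}\}$,
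$$
g_0^2\lesssim\omega,\qquad e_0\lesssim\omega,\qquad2^tf_0=\lambda^{-2m}\|\Omega W\Omega\|_F\le e^{-c_1m}, \tag{A.7}
$$
where $c_1>0$ depends on $\rho$. The last bound uses $\vartheta/\lambda\le1/\rho$, $\lambda^{-2}\le\nu^2$ and $m/\log\log p\to\infty$.

Put $R=\sigma^2\log p$, which is polylogarithmic. The matrix $G=H+\Xi$ used to update $A_j$ is independent of $A_j$. By (A.4) and the conditional Markov inequality, each of the four bounds
$$
\|PA_j\Xi A_jQ\|_F\le R\,\|PA_j\Omega\|_F\|\Omega A_jQ\|_F,\qquad P\in\{\Omega,L^T\},\ Q\in\{\Omega,L\}, \tag{A.8}
$$
fails with probability at most $(\log p)^{-2}$. Since $m^2=o\{(\log p)^2\}$, we may assume that (A.7) and all instances of (A.8) hold.

**Step 3: the noisy iteration.** We have
$$
A_jGA_j=(A_jL)(L^TA_j)+A_j\Xi A_j. \tag{A.9}
$$
We prove by induction that $Rf_j\le1/4$ and $e_j\le1$ for all $j$. Both hold at $j=0$. As long as they hold, $\|B_j\|\le2$, and (A.8)–(A.9) give, for either kind of update,
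$$
g_{j+1}\le5g_j,\qquad e_{j+1}\le5e_j+Rg_j^2 .
$$
Hence $g_{j+1}^2\le\delta:=25^{5m^2}g_0^2\lesssim\omega$ and $e_{j+1}\lesssim\omega$. In particular, $e_{j+1}\le1$.

During the first $t$ updates, $f_{j+1}\le2f_j+Rf_j^2+\delta$. This implies
$$
1+R(f_{j+1}+\delta)\le\{1+R(f_j+\delta)\}^2 .
$$
By (A.7) and $2^t\lesssim1$, it follows that $Rf_{j+1}\le\exp\{2^tR(f_0+\delta)\}-1=o(1)$.

During the last $m$ updates, $f_{j+1}\le Rf_j^2+\delta$. Thus $z_j=2Rf_j$ satisfies $z_{j+1}\le z_j^2\vee4R\delta$. Since $z_t\le1/2$, we obtain
$$
z_{t+i}\le2^{-2^i}\vee4R\delta\le1/2 .
$$
This closes the induction. Together with (A.6), it shows that the last three iterates satisfy
$$
f_j\lesssim\omega,\qquad g_j\lesssim\sqrt\omega,\qquad\|B_j-J\|_F\lesssim\omega. \tag{A.10}
$$

**Step 4: the final iterate.** Put $s=t+m$, $A=A_s$, $P_j=\Omega A_jL$ and $Q_j=L^TA_j\Omega$. Write $\mathcal O(x)$ for a matrix with Frobenius norm $\lesssim x$. By (A.8)–(A.10),
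$$
P_{s-1}=P_{s-2}J+\mathcal O(\omega^{3/2}),\qquad P_s=P_{s-1}J+\mathcal O(\omega^{3/2}).
$$
Since $J^2=J$, the matrices $P_s$, $P_{s-1}$ and $P_{s-1}J$ agree up to $\mathcal O(\omega^{3/2})$. The same holds for $Q_s$, $Q_{s-1}$ and $JQ_{s-1}$. Using (A.9) once more,
$$
\Omega A\Omega=P_{s-1}JQ_{s-1}+\mathcal O(\omega^2),\qquad\Omega AHA\Omega=P_sQ_s=\Omega A\Omega+\mathcal O(\omega^2).
$$
Now use $\|\Omega^{-1}\|^2\le\sqrt p$ and $\omega\le p^{-3/10}$ to obtain
$$
\|A\|_F\lesssim p^{1/5},\qquad d_{r+1}(A)\lesssim p^{-1/10},\qquad\|AHA-A\|\lesssim p^{-1/10}. \tag{A.11}
$$
In particular, $A_\lambda=A$. If $r\ge1$, we also have $d_r(A)\ge d_r(B_s)/\|L\|^2\ge1/(2\nu^2)$.

**Step 5: the subsample ranks.** Let $\Pi$ be the orthogonal projection onto $\mathcal V_{r+1}$. Condition on $A$. By (A.4) and Markov's inequality, with probability at least $1-N/(\log p)^2$, all $N$ matrices $G=H+\Xi$ in step 3 of the algorithm satisfy
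$$
\|\Pi A\Xi\Pi\|_F\le R\|A\Omega\|_F\|\Omega\Pi\|_F\lesssim p^{1/4}\omega^{3/2}\le p^{-1/5}.
$$
A unit vector $x\in\mathcal V_r$ can be written as $x=Az$ with $|z|\le2\nu^2$. By (A.11), $AHx-x=(AHA-A)z$ has norm $o(1)$. Hence $x^TAGx=1+o(1)$, uniformly in such $x$.

If $x$ is the $(r+1)$th left singular vector of $A$, then $|x^TAHx|\le d_{r+1}(A)\nu^2=o(1)$, so $x^TAGx=o(1)$. Therefore $\hat r_\lambda(l)=r$ for every $l$. ∎

### A.4 Proof of Theorem 3.3

Theorem 3.1(b) gives $\mathbb P(\hat r>r^*)\to0$, which also settles the case $r^*=0$.

For the lower bound, put $\rho=(1+\varepsilon)^{1/3}$. The grid covers $[2^{-m},2^m]$ with ratio $2^{1/(2m)}\to1$. For large $p$, it therefore contains some $\lambda\in[\theta_r/\rho^2,\theta_r/\rho]$. This $\lambda$ satisfies the conditions of Theorem 3.2, so it is stable with rank $r$ with probability tending to one. On that event, $\hat r\ge r$. Taking $r=r^*$ gives the first assertion. All bounds depend only on $p$, $c_0$ and $\varepsilon$. ∎

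### A.5 Proof of Theorem 3.4

We use the second moment method, as in Perry et al. (2018). After rotating, we may take $\Sigma_1$ and $\Sigma_2$ diagonal. Let $\xi,\zeta$ be independent vectors of independent uniform signs, and put
$$
u=\Sigma_1\xi/\|\Sigma_1\|_F,\qquad v=\Sigma_2\zeta/\|\Sigma_2\|_F,\qquad M=\theta uv^T,\qquad\theta=(1-\varepsilon)\tau .
$$
Then $u$ and $v$ are unit vectors. Let $\mathcal L$ be the likelihood ratio of this mixture with respect to $\mathbb P_0$. By Cauchy–Schwarz,
$$
\inf_M\mathbb P_M(\tilde r=1)^2\le\mathbb E_0(\mathcal L^2)\ \mathbb P_0(\tilde r=1).
$$
It therefore suffices to show that $\mathbb E_0\mathcal L^2$ is bounded.

For an independent copy $(u',v')$, put $\alpha=u^T\Sigma_1^{-1}u'$ and $\beta=v^T\Sigma_2^{-1}v'$. These variables are independent, symmetric and sub-Gaussian, with variance proxies $\|\Sigma_1\|_F^{-2}$ and $\|\Sigma_2\|_F^{-2}$. For $0<h<1$, integrating first over $\beta$ gives
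$$
\mathbb E\exp(hn\tau^2\alpha\beta)\le\mathbb E\exp(h^2\|\Sigma_1\|_F^2\alpha^2/2)\le(1-h^2)^{-1/2}. \tag{A.12}
$$
In model (a), $\mathbb E_0\mathcal L^2=\mathbb E\exp(n\theta^2\alpha\beta)$, which is bounded by (A.12).

In model (b), the squared canonical correlation is
$$
\eta=\theta^2\frac{\operatorname{tr}\Sigma_1\operatorname{tr}\Sigma_2}{\|\Sigma_1\|_F^2\|\Sigma_2\|_F^2}\le\frac{\sqrt{pq}}n\to0 .
$$
So the alternatives are valid covariance matrices, and $|\theta^2\alpha\beta|\le\eta$. Mehler's formula gives
$$
\mathbb E_0\mathcal L^2=\mathbb E(1-\theta^2\alpha\beta)^{-n}\le\mathbb E\exp\frac{n\theta^2|\alpha\beta|}{1-\eta}\le2\,\mathbb E\exp\frac{n\theta^2\alpha\beta}{1-\eta}.
$$
This is again bounded by (A.12). ∎

### A.6 Proof of Corollaries 4.1 and 4.2

In regression, put $S=\kappa C^T\Sigma_xC+\Sigma_e$. Conditioning on $x$ and applying Cauchy–Schwarz gives
$$
\operatorname{var}(u^Txy^Tv)\le\mathbb E\{(u^Tx)^2(v^Ty)^2\}\le(u^T\Sigma_xu)(v^TSv).
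$$
Summing over eigenvectors of $P$ and $Q$ in (1) yields $n\vartheta^2\le\|\Sigma_x\|_F\|S\|_F$. Moreover,
$$
\|C^T\Sigma_xC\|_F\le\sqrt{r^*}\|C^T\Sigma_xC\|=o(\|\Sigma_e\|_F),
$$
so $\vartheta\le(1+o(1))\tau$. Take the envelopes $\Sigma_x/\|\Sigma_x\|_F$ and $S/\|S\|_F$, and $\ell=r^*\vee1$. Then $\ell\gamma\le\kappa p^{-1/3}\le p^{-3/10}$ for large $p$.

In Corollary 4.2, each $Z_i$ has at most one nonzero entry. Let $T$ be the matrix of second moments of its entries, so that $T=pqS$ in (a) and $T=M$ in (b). Then
$$
\operatorname{var}(u^TZ_iv)\le\sum_{j,k}T_{jk}u_j^2v_k^2,
$$
which gives $n\vartheta^2\le\|T\|=n\tau^2$. The largest entry of $T$ is at most $\nu$ times the average entry, and hence at most $\nu\|T\|/\sqrt{pq}$. Take the envelopes $I/\sqrt p$ and $I/\sqrt q$, and $\ell=r^*\vee1$.

In every case the observations have rank at most one. After division by $\tau_0$, Assumptions 1–3 and condition (3) hold for large $p$, with $4c_0$ in place of $c_0$ and $\varepsilon/2$ in place of $\varepsilon$. Theorem 3.3 applies. ∎
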